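# Nonsupport Points of Nonsolid Cones in Nonseparable Spaces and Applications to Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Duality theorems with nonsolid ordering cones usually assume that the cones have nonsupport points. By a theorem of Klee, in a separable Banach space such points exist for every nonempty closed convex set that lies in no closed hyperplane. We first show, with no axioms beyond ZFC, that this property does not characterize separability: it holds in a space $C(K)$ and in an Asplund space, both of density continuum. In contrast, under Martin's Maximum every nonseparable Banach space is known to contain a nonempty closed convex set with empty quasi-relative interior. We then show that each quotient of our spaces is separable or has density continuum. So, if the continuum hypothesis fails, some nonseparable Banach space has no quotient of density $\omega_1$, which answers a question of Głodkowski and Koszmider. Finally, for set-valued problems with closed convex data, we show that Klee's property is equivalent to the density of regular right-hand sides and to a scalarization rule for quasi-relative efficient solutions.

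**Keywords** Nonsupport point · Quasi-relative interior · Nonsolid cone · Nonseparable Banach space · Quotient space · Optimality condition

**Mathematics Subject Classification** 46B26 · 52A07 · 49N15 · 90C46

## 1 Introduction

When an ordering cone has empty interior, Slater's condition and weak efficiency are not available. The usual substitutes for interior points are nonsupport points [1] and quasi-relative interior points [2], see also [3–5]. In [6], Anh proved duality theorems and Kuhn–Tucker conditions for set-valued problems, assuming that the ordering cones have nonempty quasi-relative interiors and that the constraint cone has a nonsupport point. The theory depends on these assumptions. If the objective cone has empty quasi-relative interior, every feasible point is quasi-relative efficient. If the constraint cone has no nonsupport point, the generalized Slater condition of [6] cannot hold.

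A set with a nonsupport point lies in no closed hyperplane. We call such a set *total*. Klee [7] showed that, in a separable Banach space, every total closed convex set has a nonsupport point. It is natural to ask whether the assumptions of [6] can be automatic for total closed cones in some nonseparable space.

A closely related question is Rolewicz's problem [8]: does every nonseparable Banach space contain a nonempty closed convex set, not necessarily total, with empty quasi-relative interior? Positive results were given in [9, 10], and the problem turned out to be independent of ZFC. Todorcevic [11] proved that the answer is positive under Martin's Maximum, while counterexamples were obtained by forcing in [12, 13], see also [14, 15]. Todorcevic's theorem even produces total sets in spaces of density $\omega_1$. This suggests that the question for total sets should be undecidable as well.

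We show that it is decided in ZFC. There is a space $C(K)$ of density $\mathfrak c=2^{\aleph_0}$ in which every total closed convex set has a nonsupport point. More generally, a nonempty closed convex subset $S$ of this space has nonempty quasi-relative interior whenever the quotient by the closed span of $S-S$ has density less than $\mathfrak c$. By Todorcevic's theorem, ZFC cannot give an example without some restriction on $S$. The density $\mathfrak c$ is the largest possible for a space of continuous functions, and under Martin's Maximum it is the smallest possible for any nonseparable Banach space.

The same construction shows that the range of every operator on $C(K)$ is separable or has density $\mathfrak c$. Głodkowski and Koszmider [16, Question 34] asked whether ZFC proves that every nonseparable Banach space has a quotient of density $\omega_1$. We obtain that this statement fails whenever the continuum hypothesis fails.

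The closest earlier construction known to us is that of Dow, Junnila and Pelant [17]. They found a nonmetrizable scattered compact space $L$ such that all operators from $C(L)$ into $c_0(\omega_1)$ have separable range. Such a space $C(L)$ always contains a total closed cone without nonsupport points (Remark 3.9). We borrow two ideas. The recursion of length $\mathfrak c$ that assigns limits to countable sets is van Douwen's [18], and compact spaces obtained by splitting points of the Cantor set were used for Rolewicz's problem in [12, 14]. Here we split the points with alternating signs, so that certain families of functionals have two opposite nonzero weak\* limits. This cannot happen in the dual cone of a total cone.

The paper is organized as follows. Section 2 introduces the property under study and gives its dual description. Section 3 contains the construction, the main theorem, and its sharpness. Section 4 gives applications to optimality conditions.

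## 2 Preliminaries

All spaces are real Banach spaces, operators are bounded and linear, and $\mathbb N=\{0,1,2,\dots\}$. We write $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$, and $E^\perp\subseteq X^*$ for the annihilator of $E\subseteq X$. The dual cone of a convex cone $C$ is
$$C^*:=\{x^*\in X^*\mid \langle x^*,c\rangle\ge 0,\ \forall c\in C\}.$$
The cone $C$ is pointed if $C\cap -C=\{0\}$.

**Definition 2.1** Let $S\subseteq X$ be nonempty and convex.

(i) $S$ is *total* if $\operatorname{span}(S-S)$ is dense in $X$.

(ii) A point $x\in S$ is a *nonsupport point* of $S$ if no nonzero $x^*\in X^*$ attains its minimum over $S$ at $x$. The set of these points is denoted by $N(S)$.

(iii) ([2]) The *quasi-relative interior* $\operatorname{qri}S$ consists of those $x\in S$ for which $\operatorname{cl}\operatorname{cone}(S-x)$ is a linear subspace.

By the Hahn–Banach theorem, a point $x\in S$ belongs to $N(S)$ if and only if $\operatorname{cl}\operatorname{cone}(S-x)=X$. Hence $N(S)=\operatorname{qri}S$ if $S$ is total, and $N(S)=\emptyset$ otherwise. If $x\in N(S)$, $x'\in S$ and $0<\theta\le1$, then $\theta x+(1-\theta)x'\in N(S)$. So $N(S)$ is either empty or dense in $S$. For a convex cone $C$,
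$$N(C)=\{e\in C\mid \langle c^*,e\rangle>0,\ \forall c^*\in C^*\setminus\{0\}\}.\tag{2.1}$$

**Definition 2.2** A Banach space has *property* (N) if each of its total closed convex subsets has a nonsupport point.

Separable spaces have property (N) by [7]. The standard nonseparable spaces do not.

**Example 2.3** Suppose that $X$ has an uncountable biorthogonal system $(u_\gamma,u_\gamma^*)_{\gamma\in\Gamma}$ whose vectors span a dense subspace. This covers $\ell^p(\Gamma)$ for $1\le p<\infty$, $c_0(\Gamma)$, and spaces with a Schauder basis of length $\omega_1$. The closed convex cone $C$ generated by the vectors $u_\gamma$ is total, and $u_\gamma^*\in C^*$ for all $\gamma$. Each $x\in C$ lies in the closed span of countably many $u_\gamma$, so it is annihilated by some $u_\gamma^*$. Thus $N(C)=\emptyset$.

We call $S\subseteq X$ a *closed convex image* if $S=T(W)$, where $W$ is a nonempty closed convex subset of some Banach space and $T$ is continuous and affine. The next lemma is the classical device behind Klee's theorem.

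**Lemma 2.4** *If $S$ is a closed convex image and $(x_n)_{n\in\mathbb N}$ is a sequence in $S$, then there are $\theta_n>0$ with $\sum_n\theta_n=1$ such that $\sum_n\theta_nx_n$ converges to a point of $S$.*

*Proof* Write $x_n=Tw_n$ with $w_n\in W$, and take $\theta_n$ proportional to $2^{-n}(1+\|w_n\|)^{-1}$. Then $\sum_n\theta_nw_n$ converges to a point of $W$, and we apply $T$. □

**Proposition 2.5** *For a Banach space $X$, the following assertions are equivalent.*

(i) *$X$ has property* (N).

(ii) *Every total closed pointed convex cone in $X$ has a nonsupport point.*

(iii) *For every weak\* closed pointed convex cone $\mathcal P\subseteq X^*$, there is a separable subspace $E\subseteq X$ with $\mathcal P\cap E^\perp=\{0\}$.*

(iv) *Every total closed convex image in $X$ has a nonsupport point.*

*Proof* The implications (iv) ⇒ (i) ⇒ (ii) are clear.

(ii) ⇒ (iii). We may assume that $\mathcal P\ne\{0\}$. Put $W:=\{x\mid \langle x^*,x\rangle\ge0,\ \forall x^*\in\mathcal P\}$. By the bipolar theorem $W^*=\mathcal P$, and so $W$ is total, because $\mathcal P$ is pointed. Hence there are $x_0^*\in\mathcal P$ and $w_0\in W$ with $\langle x_0^*,w_0\rangle>0$. After scaling $x_0^*$, we have $\langle x_0^*,w_0\rangle>\|w_0\|$. The convex cone
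$$C:=\{x\in W\mid \|x\|\le\langle x_0^*,x\rangle\}$$
is closed and pointed. It contains $w_0$, and for each $w\in W$ it contains $w_0+\epsilon w$ for small $\epsilon>0$. Thus $C$ is total. Take $e\in N(C)$. Since $\mathcal P\subseteq C^*$, (2.1) shows that $E=\mathbb Re$ is as required.

(iii) ⇒ (iv). Let $S$ be a total closed convex image, and fix $x_0\in S$. The weak\* closed convex cone
$$\mathcal P:=\{x^*\mid\langle x^*,x-x_0\rangle\ge0,\ \forall x\in S\}$$
is pointed, since $S$ is total. Let $E$ be given by (iii). By totality again, there are $x_1,x_2,\dots\in S$ such that $E$ lies in the closed span of the vectors $x_n-x_0$. Let $\bar x=\sum_{n\ge0}\theta_nx_n\in S$ be given by Lemma 2.4. If $x^*$ attains its minimum over $S$ at $\bar x$, then it attains this minimum at every $x_n$, $n\ge0$. Hence $x^*\in\mathcal P\cap E^\perp=\{0\}$, and so $\bar x\in N(S)$. □

**Proposition 2.6** *Let $H$ be a closed subspace of $X$.*

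(i) *If $X$ has property* (N), *then so does $X/H$.*

(ii) *If $H$ is separable and $X/H$ has property* (N), *then so does $X$.*

(iii) *If $X$ has property* (N) *and $X/H$ is separable, then $H$ has property* (N).

*Proof* Let $q:X\to X/H$ be the quotient map.

(i) If $S\subseteq X/H$ is total, closed and convex, then so is $q^{-1}(S)$, and $q$ maps $N(q^{-1}(S))$ into $N(S)$.

(ii) Let $\mathcal P\subseteq X^*$ be a weak\* closed pointed convex cone. Apply Proposition 2.5(iii) to the cone $\mathcal P\cap H^\perp$ in $(X/H)^*$. Lifting a countable dense subset of the resulting subspace, we get a separable $E\subseteq X$ with $\mathcal P\cap H^\perp\cap E^\perp=\{0\}$. The subspace $H+E$ is separable, so Proposition 2.5 applies.

(iii) Choose a bounded sequence in $X$ whose image is dense in the unit ball of $X/H$, and let $E$ be its closed span. Successive approximation gives $q(E)=X/H$, that is, $E+H=X$. By the open mapping theorem, $H/(H\cap E)$ is isomorphic to $X/E$. Now use (i) and (ii). □

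## 3 A Nonseparable Space with Property (N)

The following theorem is our main result. It is proved in ZFC.

**Theorem 3.1** *There is a first countable compact Hausdorff space $K$ such that $X=C(K)$ has density $\mathfrak c$ and the following assertions hold.*

(i) *$X$ has property* (N). *In particular, $N(C)=\operatorname{qri}C\neq\emptyset$ for every total closed convex cone $C\subseteq X$.*

(ii) *The range of every operator from $X$ into a Banach space is separable or has density $\mathfrak c$.*

(iii) *If $S\subseteq X$ is nonempty, closed and convex, and $\operatorname{dens}\big(X/\operatorname{cl}\operatorname{span}(S-S)\big)<\mathfrak c$, then $\operatorname{qri}S\ne\emptyset$.*

### 3.1 Choice of Convergent Sequences

Let $\Delta:=\{0,1\}^{\mathbb N}$ be the Cantor set. For $t\in\Delta$, let $[t]_n$ be the clopen set of points that agree with $t$ in the first $n$ places. Consider the Polish space
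$$\Pi:=\ell^1\times\Delta^{\mathbb N}$$
with a fixed complete compatible metric. We write its elements as $p=(\lambda(p),\tau(p))$ and call the points $\tau_i(p)\in\Delta$, $i\in\mathbb N$, the *nodes* of $p$.

A set $\mathcal A\subseteq\Pi$ is *disjoint* if the map $(p,i)\mapsto\tau_i(p)$ is injective on $\mathcal A\times\mathbb N$. It is *admissible* if it is nonempty, countable and disjoint, has no isolated points, and satisfies $\inf_{p\in\mathcal A}\|\lambda(p)\|_1>0$.

**Lemma 3.2** (i) *Every uncountable disjoint set on which $\lambda(p)\neq0$ contains an admissible set.*

(ii) *If $\mathcal A$ is admissible and $U\subseteq\Delta$ has cardinality less than $\mathfrak c$, then some $p\in\operatorname{cl}\mathcal A$ has pairwise distinct nodes, all outside $U$.*

*Proof* (i) Pass to an uncountable subset on which $\|\lambda(p)\|_1\ge\eta$ for some $\eta>0$. Since $\Pi$ is second countable, all but countably many points of this subset are its condensation points. These form a nonempty set without isolated points, and any countable dense subset of that set is admissible.

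(ii) For finite binary words $w$, we construct open sets $O_w\subseteq\Pi$ meeting $\mathcal A$, with $O_\emptyset=\Pi$, such that

- $\operatorname{cl}O_{w0}$ and $\operatorname{cl}O_{w1}$ lie in $O_w$ and have diameter at most $2^{-|w|}$;
- for each $n$, the sets $\tau_i(O_w)$ with $|w|=n$ and $i<n$ are pairwise disjoint.

Given level $n$, choose two distinct points of $\mathcal A$ in each $O_w$ with $|w|=n$. These $2^{n+1}$ points are distinct. So their nodes of index at most $n$ are pairwise distinct, and small neighborhoods of the points form level $n+1$.

For $\sigma\in\{0,1\}^{\mathbb N}$, let $p_\sigma$ be the unique point of $\bigcap_nO_{\sigma|n}$. Then $p_\sigma\in\operatorname{cl}\mathcal A$, and the map $(\sigma,i)\mapsto\tau_i(p_\sigma)$ is injective. Hence fewer than $\mathfrak c$ of the points $p_\sigma$ have a node in $U$. □

Admissible sets exist by Lemma 3.2(i), and there are at most $\mathfrak c$ of them. List them as $(\mathcal A_\xi)_{\xi<\mathfrak c}$, each occurring $\mathfrak c$ times. We choose points $p^\xi\in\Pi$ by recursion on $\xi<\mathfrak c$.

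At step $\xi$, let $U_\xi$ consist of the nodes of the members of $\bigcup_{\eta\le\xi}\mathcal A_\eta$ and the nodes of the points $p^\eta$, $\eta<\xi$. Then $|U_\xi|<\mathfrak c$. By Lemma 3.2(ii), choose $p^\xi\in\operatorname{cl}\mathcal A_\xi$ with pairwise distinct nodes outside $U_\xi$. Since $p^\xi\notin\mathcal A_\xi$, we can also choose pairwise distinct points
$$p^{\xi,k}\in\mathcal A_\xi\quad(k\in\mathbb N),\qquad p^{\xi,k}\to p^\xi\ \text{ as }k\to\infty.\tag{3.1}$$

The set $\{p^\xi\mid\xi<\mathfrak c\}$ is disjoint. So a point $t\in\Delta$ has the form $\tau_i(p^\xi)$ for at most one pair $(\xi,i)$. In that case we put
$$\rho(t):=\xi+1,\qquad a_k^t:=\tau_i(p^{\xi,k})\quad(k\in\mathbb N).$$
For all other $t$, we put $\rho(t):=0$.

Let $\rho(t)=\xi+1$. The points $a_k^t$ are pairwise distinct, differ from $t$, and converge to $t$. They belong to $U_\eta$ for every $\eta\ge\xi$, so none of them is a node of such a $p^\eta$. Therefore
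$$\rho(a_k^t)<\rho(t)\quad\text{for all }k.\tag{3.2}$$

Choose $n_k\ge k$ so large that $V_k^t:=[a_k^t]_{n_k}$ contains neither $t$ nor any $a_j^t$ with $j\ne k$. Two sets of the form $[a]_n$ are either nested or disjoint, so the sets $V_k^t$ are pairwise disjoint. Each neighborhood of $t$ contains all but finitely many of them. In particular, $\{t\}\cup\bigcup_kV_k^t$ is closed.

### 3.2 The Compact Space

Let $K:=\Delta\times\{-1,1\}$ as a set, and let $\pi(u,\epsilon):=u$. Using (3.2), define functions $s_t:K\to\{-1,1\}$, $t\in\Delta$, by recursion on $\rho(t)$:
$$s_t(u,\epsilon):=\begin{cases}\epsilon,&\text{if }u=t,\\ (-1)^k\,s_{a_k^t}(u,\epsilon),&\text{if }\rho(t)>0\text{ and }u\in V_k^t,\\ 1,&\text{otherwise.}\end{cases}\tag{3.3}$$
We give $K$ the weakest topology for which $\pi$ and all the $s_t$ are continuous. For $g:K\to\mathbb R$ and $u\in\Delta$, put
$$\langle e_u,g\rangle:=\tfrac12\big(g(u,1)-g(u,-1)\big),\qquad J(g):=\{u\in\Delta\mid\langle e_u,g\rangle\ne0\}.$$

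**Lemma 3.3** (i) *$K$ is compact, Hausdorff and first countable.*

(ii) *If $\rho(t)>0$, then $(-1)^ke_{a_k^t}\to e_t$ in the weak\* topology of $C(K)^*$.*

(iii) *$J(g)$ is countable for every $g\in C(K)$, and $\operatorname{dens}C(K)=\mathfrak c$.*

*Proof* (i) We claim that, for all $t,u\in\Delta$, there is a neighborhood $W$ of $u$ such that the restriction of $s_t$ to $\pi^{-1}(W)$ is one of the four functions $\pm1$, $\pm s_u$. We use induction on $\rho(t)$. The claim is trivial if $u=t$. If $u\in V_k^t$, it follows from the claim for $a_k^t$ and (3.3). Otherwise $u$ lies outside the closed set on which the first two cases of (3.3) apply, and $s_t=1$ over a neighborhood of $u$.

By the claim, each $s_t$ is constant on the clopen set
$$B_n(u,\epsilon):=\pi^{-1}([u]_n)\cap\{s_u=\epsilon\}$$
for large $n$. Hence these sets form a countable base at $(u,\epsilon)$. The space $K$ is Hausdorff, because $\pi$ and the functions $s_t$ separate its points. Given an ultrafilter on $K$, let $u$ be the limit of $\pi$ along it, and let $\epsilon$ be the limit of $s_u$. The ultrafilter contains every $B_n(u,\epsilon)$, so it converges. Thus $K$ is compact.

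(ii) Write $a_k=a_k^t$. By (3.3), $s_t(a_k,(-1)^k\epsilon)=\epsilon$ for $\epsilon=\pm1$. Since $a_k\to t$, the description of the base gives $(a_k,(-1)^k\epsilon)\to(t,\epsilon)$ in $K$. Hence $(-1)^k\langle e_{a_k},g\rangle\to\langle e_t,g\rangle$ for every $g\in C(K)$.

(iii) We have $J(s_t)=\{t\}$ if $\rho(t)=0$, and $J(s_t)\subseteq\{t\}\cup\bigcup_kJ(s_{a_k^t})$ otherwise. By induction, every $J(s_t)$ is countable. The functions $g$ with countable $J(g)$ form a closed subalgebra of $C(K)$. It contains all the $s_t$ and all $\varphi\circ\pi$ with $\varphi\in C(\Delta)$. By the Stone–Weierstrass theorem, these functions generate $C(K)$ as a closed algebra. This proves the first assertion and gives $\operatorname{dens}C(K)\le\mathfrak c$. Any family of fewer than $\mathfrak c$ functions is annihilated by some $e_u$, and $\langle e_u,s_u\rangle=1$. So such a family is not dense. □

For a countable set $R\subseteq\Delta$, let $E_R$ be the closed span in $C(K)$ of the functions
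$$\varphi\circ\pi\quad(\varphi\in C(\Delta))\qquad\text{and}\qquad s_t\cdot(\mathbf 1_{[t]_n}\circ\pi)\quad(t\in R,\ n\in\mathbb N).$$
Each $E_R$ is separable.

**Lemma 3.4** *The map $m\mapsto\sum_{u\in\Delta}m(u)e_u$ is an isometry of $\ell^1(\Delta)$ onto $E_\emptyset^\perp$. If $\sum_um(u)e_u\in E_R^\perp$, then $m$ vanishes on $R$.*

*Proof* Since $e_u=\frac12(\delta_{(u,1)}-\delta_{(u,-1)})$, the map is an isometry into $E_\emptyset^\perp$.

Let $\mu\in E_\emptyset^\perp$. Then $\mu$ is a Radon measure whose image $\pi_*\mu$ is zero. Write $\mu=\mu_a+\mu_c$, where $\mu_a$ is concentrated on a countable set and $\mu_c$ vanishes on singletons. The fibers of $\pi$ are finite, so $\pi_*\mu_c$ also vanishes on singletons, while $\pi_*\mu_a$ is concentrated on a countable set. Their sum is zero, so both are zero. In particular, $\mu_a=\sum_um(u)e_u$ with $m(u)=2\mu(\{(u,1)\})$.

It remains to show that $\mu_c=0$. Given $g\in C(K)$, put $\psi(u):=g(u,1)$ for $u\notin J(g)$, and $\psi(u):=0$ for $u\in J(g)$. For a closed set $I\subseteq\mathbb R$,
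$$\psi^{-1}(I)\setminus J(g)=\pi(g^{-1}(I))\setminus J(g).$$
Here $\pi(g^{-1}(I))$ is compact and $J(g)$ is countable, so $\psi$ is a bounded Borel function. Since $g=\psi\circ\pi$ outside a countable set, we get $\int g\,d\mu_c=\int\psi\,d(\pi_*\mu_c)=0$. Thus $\mu_c=0$.

Finally, suppose that $\mu\in E_R^\perp$ and $t\in R$. Then
$$0=\big\langle\mu,\,s_t\cdot(\mathbf 1_{[t]_n}\circ\pi)\big\rangle=\sum_{u\in[t]_n}m(u)\langle e_u,s_t\rangle\quad\text{for all }n.$$
The right-hand side tends to $m(t)$ as $n\to\infty$. □

By the *support* of $\sum_um(u)e_u$ we mean the countable set $\{u\mid m(u)\ne0\}$. The next lemma is the key property of $K$.

**Lemma 3.5** *Let $\Lambda\subseteq C(K)^*$ be weak\* closed. Suppose that $\Lambda\cap E^\perp$ contains a nonzero functional for every separable subspace $E\subseteq C(K)$. Then $\Lambda\cap-\Lambda$ contains $\mathfrak c$ nonzero elements of $E_\emptyset^\perp$ with pairwise disjoint supports.*

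*Proof* For $p\in\Pi$, put $\mu_p:=\sum_i\lambda_i(p)e_{\tau_i(p)}$.

We choose nonzero functionals $\nu_\alpha\in\Lambda$ and pairwise disjoint countably infinite sets $R_\alpha\subseteq\Delta$ by recursion on $\alpha<\omega_1$. At step $\alpha$, let $R:=\bigcup_{\beta<\alpha}R_\beta$, and take a nonzero $\nu_\alpha\in\Lambda\cap E_R^\perp$. By Lemma 3.4, its support misses $R$. Let $R_\alpha\subseteq\Delta\setminus R$ be a countably infinite set containing this support.

Enumerating $R_\alpha$ without repetitions, we write $\nu_\alpha=\mu_{p_\alpha}$, where $p_\alpha\in\Pi$ and $\lambda(p_\alpha)\ne0$. The set $\{p_\alpha\mid\alpha<\omega_1\}$ is uncountable and disjoint. By Lemma 3.2(i), it contains an admissible set $\mathcal A$.

Fix one of the $\mathfrak c$ indices $\xi$ with $\mathcal A_\xi=\mathcal A$. Write $t_i=\tau_i(p^\xi)$, so that $\tau_i(p^{\xi,k})=a_k^{t_i}$. For $g\in C(K)$,
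$$\big|\big\langle(-1)^k\mu_{p^{\xi,k}}-\mu_{p^\xi},\,g\big\rangle\big|\le\|\lambda(p^{\xi,k})-\lambda(p^\xi)\|_1\,\|g\|+\sum_i|\lambda_i(p^\xi)|\,\big|\big\langle(-1)^ke_{a_k^{t_i}}-e_{t_i},\,g\big\rangle\big|.$$
The first term on the right tends to $0$ by (3.1). The second tends to $0$ by Lemma 3.3(ii) and dominated convergence. Hence, in the weak\* topology,
$$\mu_{p^{\xi,2k}}\to\mu_{p^\xi}\qquad\text{and}\qquad\mu_{p^{\xi,2k+1}}\to-\mu_{p^\xi}.$$
All the functionals $\mu_{p^{\xi,k}}$ belong to $\Lambda$. Therefore $\mu_{p^\xi}\in\Lambda\cap-\Lambda$. The nodes of $p^\xi$ are distinct, so
$$\|\mu_{p^\xi}\|=\|\lambda(p^\xi)\|_1\ge\inf_{p\in\mathcal A}\|\lambda(p)\|_1>0.$$
Different indices $\xi$ give disjoint supports, because $\{p^\xi\mid\xi<\mathfrak c\}$ is disjoint. □

### 3.3 Proof of the Main Theorem and Consequences

*Proof of Theorem 3.1* The assertions about $K$ and the density are contained in Lemma 3.3.

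(i) Let $\mathcal P\subseteq X^*$ be a weak\* closed pointed convex cone. Since $\mathcal P\cap-\mathcal P=\{0\}$, Lemma 3.5 gives a separable subspace $E$ with $\mathcal P\cap E^\perp=\{0\}$. By Proposition 2.5, $X$ has property (N).

(ii) Let $T:X\to Y$ have nonseparable range. We may assume that the range is dense, so that $T^*$ is injective. The image $\Lambda$ of the closed unit ball of $Y^*$ under $T^*$ is weak\* compact. If $E\subseteq X$ is separable, then $T(E)$ is not dense in $Y$, and so $\Lambda\cap E^\perp$ contains a nonzero functional. By Lemma 3.5, $\Lambda$ contains $\mathfrak c$ nonzero elements of $E_\emptyset^\perp$ with pairwise disjoint supports.

Let $\Gamma\subseteq X$ with $|\Gamma|<\mathfrak c$. By Lemma 3.3(iii), the set $\bigcup_{g\in\Gamma}J(g)$ has cardinality less than $\mathfrak c$. So it misses the support of one of these elements, say $T^*y^*$. Then $y^*\ne0$ annihilates $T(\Gamma)$, and $T(\Gamma)$ is not dense in $Y$. Hence the range of $T$ has density at least $\mathfrak c$. The opposite inequality holds because $\operatorname{dens}X=\mathfrak c$.

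(iii) Put $H:=\operatorname{cl}\operatorname{span}(S-S)$. By (ii), $X/H$ is separable. By (i) and Proposition 2.6(iii), $H$ has property (N). After a translation, $S$ is a total closed convex subset of $H$. So $\operatorname{cl}\operatorname{cone}(S-x)=H$ for some $x\in S$, and this point belongs to $\operatorname{qri}S$. □

**Corollary 3.6** *There is an Asplund space $X$ of density $\mathfrak c$, with dual isometric to $\ell^1(\mathfrak c)$, that satisfies* (i)–(iii) *of Theorem 3.1.*

*Proof* Take $X:=C(K)/E_\emptyset$. It has density $\mathfrak c$, since $E_\emptyset$ is separable. By Lemma 3.4, its dual is $\ell^1(\Delta)$, which has the Radon–Nikodým property. So $X$ is Asplund, see [19]. Assertions (i) and (ii) pass to quotients, and (iii) was derived from them alone. □

**Corollary 3.7** *If $\mathfrak c>\omega_1$, then there is a nonseparable Banach space with no quotient of density $\omega_1$.*

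*Proof* Apply Theorem 3.1(ii) to quotient maps. □

We now show that the density in Theorem 3.1 is sharp.

**Proposition 3.8** (i) *If $L$ is a compact Hausdorff space and $C(L)$ has property* (N), *then $L$ is first countable and $\operatorname{dens}C(L)\le\mathfrak c$.*

(ii) *Under Martin's Maximum, every nonseparable Banach space with property* (N) *has density at least $\mathfrak c$.*

*Proof* (i) For $v\in L$, consider the closed convex cone
$$C_v:=\{g\in C(L)\mid 0\le g(v)\le g(w),\ \forall w\in L\}.\tag{3.5}$$
It contains the constant $1$ and all nonnegative functions vanishing at $v$, so it is total. Let $g\in N(C_v)$. For $w\ne v$, we have $\delta_w-\delta_v\in C_v^*\setminus\{0\}$, and so $g(w)>g(v)$ by (2.1). Thus $\{v\}$ is a $G_\delta$ set, and $v$ has a countable base by compactness. By Arhangel'skii's theorem, a first countable compact Hausdorff space has at most $\mathfrak c$ points, see [20]. Its weight is then at most $\mathfrak c$, and so is $\operatorname{dens}C(L)$.

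(ii) Martin's Maximum implies that $\mathfrak c=\omega_2$. By Todorcevic's theorem [11], see also [15, Theorem 17], it also implies that every Banach space of density $\omega_1$ has a quotient with a Schauder basis of length $\omega_1$. Such a space fails property (N), by Example 2.3 and Proposition 2.6(i). □

**Remark 3.9** (i) A first countable scattered compact space is countable. By Proposition 3.8(i), $C(L)$ therefore fails property (N) for every nonmetrizable scattered compact $L$, including the space of [17].

(ii) Theorem 3.1 does not give a counterexample to Rolewicz's problem. If $\mathfrak c>\omega_1$, then $C(K)$ contains a nonempty closed convex set with empty quasi-relative interior, as does every space $C(L)$ of density greater than $\omega_1$, see [11] and [15, Theorem 19]. So the restriction in Theorem 3.1(iii) cannot be dropped in that case.

**Example 3.10** The space $C(K)$ has total closed pointed cones that are not solid. Take a nonisolated point $v\in K$ and the cone $C_v$ of (3.5). Given $g\in C_v$ and $\epsilon>0$, choose $w\ne v$ with $g(w)<g(v)+\epsilon$. Then choose $h\in C(K)$ with $\|h\|=h(v)=\epsilon$ and $h(w)=0$. We have $g+h\notin C_v$, so $\operatorname{int}C_v=\emptyset$.

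## 4 Applications to Optimality Conditions

Let $X,Y,Z$ be Banach spaces, and let $C\subseteq Y$ and $D\subseteq Z$ be closed convex cones. Let $S\subseteq X$ be nonempty, closed and convex. Let $F:X\to2^Y$ and $G:X\to2^Z$ have closed convex graphs and nonempty values on $S$. We refer to these assumptions as *closed convex data*. For $z\in Z$, consider the problem
$$(\mathrm P_z)\qquad\text{Minimize }F(x)\quad\text{subject to}\quad x\in S,\quad G(x)\cap(z-D)\ne\emptyset.$$
The problem studied in [6] is $(\mathrm P_0)$. We show that two basic statements about $(\mathrm P_z)$ are each equivalent to property (N).

### 4.1 Regular Right-Hand Sides

The problem $(\mathrm P_z)$ is feasible exactly when $z\in\Omega:=G(S)+D$. Let $x_0$ be feasible and $y_0\in F(x_0)$. A nonzero pair $(c^*,d^*)\in C^*\times D^*$ is a *Fritz John multiplier* at $(x_0,y_0)$ if
$$\langle c^*,y-y_0\rangle+\langle d^*,w-z\rangle\ge0\quad\text{for all }x\in S,\ y\in F(x),\ w\in G(x).\tag{4.1}$$
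For $z=0$ and $c^*\ne0$, inequality (4.1) is the constraint of the dual problem in [6].

We call $z\in\Omega$ *regular* if no nonzero $d^*\in D^*$ satisfies $\langle d^*,w-z\rangle\ge0$ for all $w\in G(S)$. If $z$ is regular, then every Fritz John multiplier has $c^*\ne0$, so it is of Kuhn–Tucker type. If $z$ is not regular, then some pair $(0,d^*)$ is a multiplier at every feasible point, and (4.1) says nothing about optimality.

**Theorem 4.1** *A Banach space $Z$ has property* (N) *if and only if, for all closed convex data for which $\Omega$ is total in $Z$, the regular points are dense in $\Omega$.*

*Proof* A functional $d^*$ attains its minimum over $\Omega$ at $z\in\Omega$ if and only if $d^*\in D^*$ and $\langle d^*,w-z\rangle\ge0$ for all $w\in G(S)$. So the set of regular points is $N(\Omega)$. Moreover, $\Omega$ is the image of the closed convex set
$$\{(x,w,d)\mid x\in S,\ w\in G(x),\ d\in D\}$$
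under the map $(x,w,d)\mapsto w+d$. If $Z$ has property (N) and $\Omega$ is total, then $N(\Omega)$ is nonempty by Proposition 2.5(iv), and hence dense in $\Omega$.

Conversely, take $G(x):=\{0\}$, so that $\Omega=D$. Then every total closed convex cone in $Z$ has a nonsupport point, and Proposition 2.5(ii) applies. □

Theorem 4.1 concerns the nondegeneracy of multipliers. Their existence needs a further separation condition, see [4, 6].

### 4.2 Quasi-Relative Efficient Solutions

Let $A$ be the feasible set of $(\mathrm P_0)$. As in [5, 6], a pair $(x_0,y_0)$ with $x_0\in A$ and $y_0\in F(x_0)$ is a *quasi-relative efficient solution* if
$$(F(A)-y_0)\cap-\operatorname{qri}C=\emptyset.$$
Consider the following scalarization condition: there is $c^*\in C^*\setminus\{0\}$ such that
$$\langle c^*,y-y_0\rangle\ge0\quad\text{for all }y\in F(A)\cap(y_0-C).\tag{4.2}$$
If $C$ is total, then $\operatorname{qri}C=N(C)$, and (2.1) shows that this condition is sufficient for quasi-relative efficiency.

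**Theorem 4.2** *A Banach space $Y$ has property* (N) *if and only if, for all closed convex data with $C$ total in $Y$, every quasi-relative efficient solution of $(\mathrm P_0)$ satisfies* (4.2) *for some $c^*\in C^*\setminus\{0\}$.*

*Proof* Let $Y$ have property (N), and take $e\in N(C)$. By (2.1), $C^*\setminus\{0\}$ is the union of the weak\* compact sets
$$\{c^*\in C^*\mid\|c^*\|\le n,\ \langle c^*,e\rangle\ge1/n\},\qquad n\ge1.$$
Let $(x_0,y_0)$ be quasi-relative efficient. The set $B:=(y_0-F(A))\cap C$ contains $0$. It is the image of the closed convex set
$$\{(x,y,w)\mid x\in S,\ y\in F(x)\cap(y_0-C),\ w\in G(x)\cap-D\}$$
under the map $(x,y,w)\mapsto y_0-y$.

Suppose that no $c^*\in C^*\setminus\{0\}$ satisfies (4.2). Then the weak\* open sets $\{c^*\mid\langle c^*,b\rangle>0\}$, $b\in B$, cover $C^*\setminus\{0\}$. Countably many of them suffice, say those given by $b_0,b_1,\dots$. By Lemma 2.4, $B$ contains a point $b=\sum_n\theta_nb_n$ with all $\theta_n>0$. Every nonzero $c^*\in C^*$ is positive at $b$, so $b\in N(C)=\operatorname{qri}C$. Since $y_0-b\in F(A)$, this contradicts the efficiency of $(x_0,y_0)$.

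Conversely, suppose that $Y$ fails property (N). By Proposition 2.5, it contains a total closed pointed convex cone $C$ with $\operatorname{qri}C=\emptyset$. Take $X:=Y$, $S:=-C$, $F(x):=\{x\}$ and $G(x):=\{0\}$. Then $(0,0)$ is quasi-relative efficient. A functional $c^*\in C^*$ satisfying (4.2) vanishes on $C$, so it is zero. □

Combining these theorems with Sect. 3 gives the following.

**Corollary 4.3** *Let each of $Y$ and $Z$ be one of the nonseparable spaces of Theorem 3.1 and Corollary 3.6. For closed convex data with total cones $C$ and $D$, the following assertions hold.*

(i) *$\operatorname{qri}C\times\operatorname{qri}D\ne\emptyset$ and $N(D)\ne\emptyset$, as assumed in* [6].

(ii) *The regular right-hand sides are dense in $\Omega$.*

(iii) *A feasible pair of $(\mathrm P_0)$ is quasi-relative efficient if and only if it satisfies* (4.2) *for some $c^*\in C^*\setminus\{0\}$.*

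## 5 Conclusions

We have constructed in ZFC nonseparable Banach spaces in which every total closed convex set has a nonsupport point. Thus the form of Rolewicz's problem that matters for total ordering cones has a negative answer, although the original problem is undecidable. These spaces have no nonseparable quotient of density less than $\mathfrak c$. For problems with closed convex data and total cones, they also share with separable spaces the density of regular right-hand sides and the scalarization of quasi-relative efficient solutions.

Two questions remain. We do not know whether a Banach space with property (N) can have density greater than $\mathfrak c$. By Proposition 3.8(i), it could not be a space $C(L)$. It would also be interesting to identify the least density of a nonseparable space with property (N). This density is at most $\mathfrak c$, and it equals $\mathfrak c$ under the continuum hypothesis and under Martin's Maximum.
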